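# Face Lattices of Homogeneous Convex Cones, Free Edges, and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a homogeneous convex cone is determined by its faces. The answer depends on whether the matrix realization of the cone has what we call a *free edge*, a group of variables that enters only through a second order cone constraint. We prove that if a homogeneous cone has no free edge, then every pointed, closed, finite-dimensional convex cone with an isomorphic face lattice is homogeneous. Neither continuity nor equality of dimensions is assumed. If there is a free edge, the conclusion fails even for cones related by a face-preserving homeomorphism. We then prove that two homogeneous cones related by a face-preserving homeomorphism are linearly isomorphic. If the first has no free edge, the second need not be assumed homogeneous. An eleven-dimensional family shows that the face lattice alone does not give linear isomorphism in general. It does when there is no free edge and all off-diagonal spaces have dimension at most one.

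**Keywords:** homogeneous cones, face lattice, Siegel domains, rigidity, sparse positive semidefinite matrices

**AMS Subject Classification:** 52A20, 90C25, 15B48, 52A41

## 1 Introduction

Homogeneous cones lie between the symmetric cones and the general convex cones of conic optimization. Their algebraic theory is due to Vinberg [15]. Truong and Tunçel [12] used the Siegel cone construction to describe their extreme rays and to prove that all their faces are exposed. Gouveia, Ito and Lourenço [3] and Chua [2] have since described the faces explicitly.

Several invariants of a homogeneous cone can be read from its face lattice. The rank, which is also the optimal barrier parameter (Güler and Tunçel [4]), is the length of the lattice. The Carathéodory number of an interior point is the least number of extreme rays that generate the whole cone as a face. Homogeneity itself is harder to recognize. For instance, Tunçel and Xu [14] showed that it does not follow from the Carathéodory number being constant on the interior. This suggests two questions. If a convex cone has the facial structure of a homogeneous cone, must it be homogeneous? Must it be the same cone?

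For the second order cone both answers are negative, since its faces record little more than strict convexity. The closest positive results known to us are those of Labardini-Fragoso, Neumann-Coto and Takane [8] on modular face lattices. They prove that a convex body whose faces form a Desarguesian projective space of dimension at least two admits a face-preserving homeomorphism onto a base of a cone of Hermitian matrices. They obtain sharper conclusions for the real projective plane. Related characterizations of Veronese varieties appear in incidence geometry (see Krauss, Schillewaert and Van Maldeghem [7]), from which we borrow the idea of projecting along the span of a face. These results rely on the axioms of a projective space. The face lattice of a general homogeneous cone is not modular; already in dimension five, two extreme rays can generate a cone of rank three. We are not aware of earlier work on either question for such cones.

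In the next section, we fix notation and prove two auxiliary lemmas. In Section 3, we recall the faces of homogeneous cones and define free edges. In Section 4, we show that a cone with the face lattice of a homogeneous cone is the cone over the epigraph of a vector-valued convex function. We then show that this function is quadratic when there is no free edge. The main step excludes corners by means of the Borsuk–Ulam theorem. In Section 5, we prove that the face lattice of a homogeneous cone forces homogeneity exactly when there is no free edge (Theorems 5.1 and 5.2). In Section 6, we prove that a face-preserving homeomorphism from a homogeneous cone $K$ onto a cone $C$ forces linear isomorphism, provided that $K$ has no free edge or $C$ is homogeneous (Theorem 6.1). We end with cones that are, and cones that are not, determined by the lattice alone.

## 2 Notation and Background

By a *cone* we mean a pointed, closed, convex cone with nonempty interior in a finite-dimensional real vector space. A face is regarded as a cone in its own span. A cone $C$ is *homogeneous* if its group $\mathrm{Aut}(C)$ of linear automorphisms is transitive on $\mathrm{int}(C)$. The dual cone $C^*$ consists of the linear functionals that are nonnegative on $C$, and $\sigma\in C^*$ *exposes* the face $C\cap\ker\sigma$. A *maximal face* is a maximal proper face; such a face is always exposed.

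The faces of $C$, including $\{0\}$ and $C$, form a lattice $\mathcal F(C)$. A *facial homeomorphism* is a homeomorphism $h:K\to C$ of cones such that a set $P\subseteq K$ is a face of $K$ iff $h(P)$ is a face of $C$. It induces an isomorphism of face lattices.

We write $\Sigma^n_+$ for the cone of $n\times n$ symmetric positive semidefinite matrices, $\succeq$ for its order, and $\mathcal R(x)$ for the range of a matrix $x$. The unit sphere of $\mathbb R^{m+1}$ is $\mathbb S^m$, and $\Delta_dg(y):=g(y+d)-g(y)$.

**Proposition 2.1** (see Rockafellar [10], Sections 8, 10 and 23–25) *Let $g$ be a convex function on an open convex set $D$.*

*(a) $g$ is continuous and almost everywhere differentiable. Its subdifferential is nonempty, is locally bounded, and has a closed graph.*

*(b) If $g$ has a two-sided derivative at $y$ along each vector of a basis, then $g$ is differentiable at $y$.*

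*(c) If $D$ contains a line with direction $d$ on which $g$ is affine, then $D+\mathbb Rd=D$, and $g$ is affine with the same slope on all parallel lines in $D$.* □

**Lemma 2.1** *Let $g:\mathbb R^m\to\mathbb R$ be convex. Suppose that $\Delta^2_{\lambda d}\,g$ is a constant function for every $\lambda\in\mathbb R$ and every $d$ in some basis. Then $g$ is a polynomial of degree at most two.*

**Proof.** On each line in a basis direction, $g$ is continuous and has vanishing third differences, so it is a polynomial of degree at most two there. By interpolation in one variable at a time, $g$ is a polynomial. In the given basis its Hessian has constant diagonal and is positive semidefinite. Hence the entries of the Hessian are bounded polynomials, and so are constant. □

From topology we use invariance of domain and the Borsuk–Ulam theorem (see [5]). By the first, a nonempty open subset of $\mathbb R^m$ has no continuous injection into $\mathbb R^{m'}$ with $m'<m$. By the second, every continuous map $\mathbb S^m\to\mathbb R^m$ takes equal values at some antipodal pair. The next lemma also follows from Smith's theory of involutions (see [1]), but it has a short direct proof.

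**Lemma 2.2** *Let $m\ge1$, and let $E\ne\emptyset$ be the intersection of $\mathbb S^m$ with a pointed, closed, convex cone (possibly with empty interior). Suppose that $\iota$ is a continuous involution of $\mathbb S^m$ whose fixed point set consists of $E$ and one further point. Then $E$ is a single point.*

**Proof.** By central projection, identify an open hemisphere containing $E$ with $\mathbb R^m$. Then $E$ is compact and convex. If it is not a point, choose $p_0\neq p_1$ in $E$ such that $p_1+\epsilon(p_1-p_0)\notin E$ for all $\epsilon>0$.

We claim that every neighborhood $O$ of $p_1$ contains an $\iota$-invariant neighborhood $O'$ of $p_1$ for which the inclusion $O'\setminus E\to O\setminus E$ is homotopic to a constant. We may take $O$ to be an open ball. Choose $\epsilon>0$ and a ball $B\subseteq O\setminus E$ centered at $p_1+\epsilon(p_1-p_0)$. The dilations $p\mapsto p+\lambda(p-p_0)$, $0\le\lambda\le\epsilon$, map the complement of $E$ into itself. If $O'$ is small, they keep $O'$ inside $O$, and the last one maps $O'$ into $B$. Replacing $O'$ by $O'\cap\iota(O')$ proves the claim.

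Let $O_m$ be the complement of the isolated fixed point, and obtain $O_m\supseteq\dots\supseteq O_0$ from the claim. We construct continuous maps $g_k:\mathbb S^k\to O_k\setminus E$ with $g_k(-x)=\iota(g_k(x))$. The map $g_0$ exists because $O_0\setminus E\neq\emptyset$. By the claim, $g_k$ extends to a map of the upper hemisphere of $\mathbb S^{k+1}$ into $O_{k+1}\setminus E$, and the required symmetry defines it on the lower one. Now $g_m$ takes its values in $\mathbb S^m\setminus\{p_1\}\cong\mathbb R^m$, and $g_m(-x)\ne g_m(x)$ for all $x$. This contradicts the Borsuk–Ulam theorem. □

## 3 Homogeneous cones, their faces, and free edges

### 3.1 The matrix realization

**Theorem 3.1** (Ishi [6]; see also [2], Section 2) *Let $n=n_1+\dots+n_r$. For $j<k$, let $V_{kj}\subseteq\mathbb R^{n_k\times n_j}$ be subspaces such that*
$$V_{lk}V_{kj}\subseteq V_{lj},\qquad V_{lj}V_{kj}^T\subseteq V_{lk}\quad(j<k<l),\qquad aa^T\in\mathbb RI\quad(a\in V_{kj}).$$
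*Let $V$ be the space of symmetric block matrices whose diagonal blocks are multiples of the identity and whose $(k,j)$ block lies in $V_{kj}$ for $j<k$. Then $K:=V\cap\Sigma^n_+$ is a homogeneous cone of rank $r$. Every homogeneous cone is linearly isomorphic to one of this form.* □

From now on $K$ has this form. Put $V_{kk}:=\mathbb RI$, and $V_{kj}:=\{0\}$ for $k<j$. We regard these spaces as subspaces of the algebra $A:=\bigoplus V_{kj}$ of block lower triangular matrices, and write $e_k$ for the identity of $V_{kk}$. On $V_{kj}$ we use the inner product $\langle a,b\rangle:=\mathrm{tr}(ab^T)/n_k$. For $i<j<k$, $a\in V_{kj}$, $z\in V_{ji}$ and $w\in V_{ki}$,
$$|az|=|a|\,|z|,\qquad\langle wz^T,a\rangle=\langle w,az\rangle.\tag{1}$$

Let $T$ be the group of elements of $A$ with positive diagonal. It acts on $K$ by $x\mapsto gxg^T$. For $J\subseteq\{1,\dots,r\}$, let $K_J$ consist of the matrices in $K$ supported on the blocks indexed by $J\times J$.

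**Proposition 3.1** (Gouveia, Ito and Lourenço [3]; Chua [2], Section 3.1) *The faces of $K$ are the sets $gK_Jg^T$ with $g\in T$. The extreme rays are those with $|J|=1$, and the maximal faces are those with $|J|=r-1$.* □

In particular, every face is an intersection of maximal faces. Also, suppose that a face has infinitely many extreme rays and no other nonzero proper faces. Then $|J|=2$, and so it is a second order cone.

A *column of type $j$* is an element $z\in Ae_j$, with components $z_k\in V_{kj}$. A *row of type $k$* is an element $\xi\in e_kA$, with components $\xi_j\in V_{kj}$. They are *monic* if $z_j=e_j$ and $\xi_k=e_k$, respectively. By Proposition 3.1, the extreme rays are the sets $\mathbb R_+zz^T$ with $z$ monic; we call this *the ray of $z$*. The maximal faces are the faces $K_\xi$, with $\xi$ monic, exposed by the functionals $\sigma^K_\xi(x):=\mathrm{tr}(\xi x\xi^T)/n_k$. We have
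$$\sigma^K_\xi(zz^T)=|\xi z|^2.\tag{2}$$
Thus $\mathcal F(K)$ is determined by the relation $\xi z=0$ between monic rows and monic columns.

### 3.2 Sources, sinks, and Siegel cones

**Definition 3.1** *An index $i$ is a* source *if $V_{ij}=\{0\}$ for all $j<i$. An index $k$ is a* sink *if $V_{lk}=\{0\}$ for all $l>k$. For a source $i$ and a sink $k>i$, let $N_{ki}$ be the span of the products $V_{kj}V_{ji}$, $i<j<k$. The pair $(i,k)$ is a* free edge *if $N_{ki}\ne V_{ki}$.*

It will follow from Theorems 5.1 and 5.2 that having a free edge does not depend on the realization.

**Remark 3.1** *A second order cone of dimension at least three has a free edge. Nonnegative orthants and the cones $\Sigma^n_+$, $n\ge3$, have none. More generally, take a rooted forest, numbered so that ancestors have larger indices. Let all $n_k=1$, and for $j<k$ let $V_{kj}=\mathbb R$ exactly when $k$ is an ancestor of $j$. This gives the positive semidefinite matrices with a homogeneous chordal sparsity pattern (see [13]). Here a free edge is a leaf together with a root that is its parent.*

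By (1), for every $j$ there is a source $i$ with $V_{ji}\ne\{0\}$. Fix a source $i$ and put
$$K':=K_{\{1,\dots,r\}\setminus\{i\}},\qquad U:=\bigoplus_{k>i}V_{ki},\qquad v(u):=(e_i+u)(e_i+u)^T.$$
Write the elements of $V$ as $(x,u,t):=x+u+u^T+te_i$, with $x\in\mathrm{span}(K')$ and $u\in U$. For $t>0$, such an element lies in $K$ iff $x-uu^T/t\in K'$. So $K$ is a Siegel cone over $K'$.

For a face $Q$ of $K'$, let $U_Q:=\{u\in U:uu^T\in Q\}$, and let $P(Q,u)$ be the smallest face containing $Q$ and $v(u)$. The following is essentially contained in the description of the extreme rays and the proof of facial exposedness in [12].

**Lemma 3.1** *(a) The extreme rays of $K$ outside $K'$ are generated by the points $v(u)$.*

*(b) $U_Q$ is a subspace. If $Q$ is the ray of a monic column $\zeta$ of type $j$, then $U_Q=\zeta V_{ji}$.*

*(c) $P(Q,u)\cap K'=Q$, and $v(u')\in P(Q,u)$ iff $u'-u\in U_Q$.*

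*(d) A face that contains $v(u)$ and meets $K'$ in $Q$ equals $P(Q,u)$.*

**Proof.** Columns of type $j\ne i$ have zero $i$-th component, which gives (a).

A face of $K$ consists of all $x\in K$ whose range lies in a certain subspace, which we call the range of the face. Ranges add when faces are joined. Let $H$ be the range of $Q$. Then $U_Q=\{u:\mathcal R(u)\subseteq H\}$. If $H=\mathcal R(\zeta)$, this condition says that $u=\zeta u_j$. This proves (b).

The range of $P(Q,u)$ is $H+\mathcal R(e_i+u)$, and its vectors with zero $i$-th block are exactly those of $H$. This proves (c).

If a face as in (d) also contains $v(u')$, then its range contains $\mathcal R(u'-u)$, so $u'-u\in U_Q$. Hence all its extreme rays lie in $P(Q,u)$. □

Call an extreme ray of $K'$ *movable* if it is the ray of $e_j+a$, where $j\ne i$, $k>j$, $V_{kj}\ne\{0\}$ and $a\in V_{kj}$ (possibly $a=0$). Let $U^0$ be the sum of the spaces $U_Q$ over all movable rays. By Lemma 3.1(b),
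$$U^0=\bigoplus_{k>i,\ k\text{ not a sink}}V_{ki}\ \oplus\bigoplus_{k>i,\ k\text{ a sink}}N_{ki}.$$
So $K$ has no free edge iff $U^0=U$ for every source. Moreover,
$$U=\sum_{R\ne Q}U_R\quad\text{if $Q$ is movable},\tag{3}$$
where $R$ runs over the extreme rays of $K'$. Indeed, it suffices to use the rays of $e_l$, $l\ne i,j$, and the ray of $e_j+a'$ for one $a'\in V_{kj}\setminus\{a\}$.

## 4 Cones with the face lattice of a homogeneous cone

Throughout this section, $C\subset W$ is a cone, $\psi:\mathcal F(K)\to\mathcal F(C)$ is a lattice isomorphism, and $i$ is a source. Every face of $C$ is an intersection of maximal faces, and hence is exposed.

### 4.1 An epigraph and its leaves

Let $t\in C^*$ expose $C':=\psi(K')$. Let $\omega(u)$ be the point with $t=1$ on the extreme ray $\psi(\mathbb R_+v(u))$. Choose coordinates $(x,y,t)$ on $W=X\oplus Y\oplus\mathbb R$ such that $X=\mathrm{span}(C')$ and $\omega(0)=(0,0,1)$. Let $\theta(u)$ be the $Y$-component of $\omega(u)$, and put $D:=\theta(U)$.

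**Lemma 4.1** *The map $\theta$ is injective, and $D$ is open and convex. Defining $f:D\to X$ by $\omega(u)=(f(\theta(u)),\theta(u),1)$, we have*
$$C\cap\{t=1\}=\{(x,y,1):y\in D,\ x-f(y)\in C'\}.\tag{4}$$
*For every face $Q$ of $K'$, each set $\theta(u+U_Q)$ is convex and relatively open.*

**Proof.** Suppose that $d:=\omega(u)-\omega(u')$ is a nonzero vector of $X$. A line with direction $d$ through an interior point of $C'$ meets $\partial(C')$. After rescaling, and exchanging $u$ and $u'$ if necessary, we find $c\in\partial(C')$ with $c+d\in\mathrm{int}(C')$. Let $\psi(Q)$ be the face generated by $c$. The face $\psi(P(Q,u))$ contains $\omega(u)+c=\omega(u')+(c+d)$, so it contains $c+d$. But it meets $C'$ in the proper face $\psi(Q)$, a contradiction. (Compare [8], Lemma 6.) So $\theta$ is injective.

Let $p\in C$ with $t(p)=1$. On the compact set $\{c\in C':p-c\in C\}$, maximize a functional that is positive on $C\setminus\{0\}$. For a maximizer $c$, the face generated by $p-c$ meets $C'$ only in $0$. By Lemma 3.1, $p-c=\omega(u)$ for some $u$. This proves (4).

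The set $L:=\theta(u+U_Q)$ is the projection of the section $t=1$ of $P:=\psi(P(Q,u))$, so it is convex. Suppose that an affine function is nonnegative on $L$ and vanishes at $\theta(u')\in L$. Its homogenization is nonnegative on $P$ and vanishes on $\psi(Q)$ and at $\omega(u')$. These generate the face $P$, so the function vanishes on $L$. Hence $L$ is relatively open. The case $Q=K'$ gives the statement on $D$, which has interior points by (4). □

By (4), $f_\eta:=\eta\circ f$ is convex for every $\eta\in(C')^*$. In particular, $f$ is continuous. For $y=\theta(u)$, we call $L_Q(y):=\theta(u+U_Q)$ the *leaf* of $Q$ through $y$, and $\psi(P(Q,u))$ the *face over* this leaf.

**Lemma 4.2** *Let $\eta\in(C')^*$ expose $\psi(Q)$, and let $L:=L_Q(y_0)$.*

*(a) For every subgradient $\gamma$ of $f_\eta$ at $y_0$, the functional*
$$(x,y,t)\mapsto\eta(x)-\gamma(y-ty_0)-tf_\eta(y_0)\tag{5}$$
*exposes the face over $L$. Thus $L=\{y\in D:f_\eta(y)=f_\eta(y_0)+\gamma(y-y_0)\}$.*

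*(b) The subdifferential of $f_\eta$ is constant on $L$, and $L=D\cap\mathrm{aff}(L)$.*

*(c) If $\psi(Q)=\mathbb R_+c$, then on $L$ the map $f$ is an affine map plus $qc$, where $q$ is a convex function.*

*(d) If $L$ is an affine subspace, then every leaf of $Q$ contains a translate of $L$.*

**Proof.** The functional (5) lies in $C^*$ by (4). The face it exposes contains $(f(y_0),y_0,1)$ and meets $C'$ in $\psi(Q)$. So Lemma 3.1(d) gives (a). Hence a subgradient at one point of $L$ is a subgradient at all points of $L$. Also, $L$ is both closed and open in the convex set $D\cap\mathrm{aff}(L)$. This gives (b).

For $y,y'\in L$ and $0\le\lambda\le1$, the vector $\lambda f(y)+(1-\lambda)f(y')-f(\lambda y+(1-\lambda)y')$ lies in $C'\cap\ker\eta$. This gives (c). Part (d) follows from (a) and Proposition 2.1(c). □

### 4.2 Excluding corners

A strictly convex cone may have corners, and then its leaves need not be whole affine subspaces. We show that a nonzero product in the algebra prevents this.

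**Proposition 4.1** *Every leaf of a movable ray is an affine subspace of $Y$.*

**Proof.** Let $Q$ be the ray of $e_j+a_0$, where $a_0\in V_{kj}\ne\{0\}$. If $V_{ji}=\{0\}$, the leaves are points. So assume $V_{ji}\neq\{0\}$; then $i<j<k$.

A leaf is an affine subspace iff every affine function that is nonnegative on it is constant on it. By Lemma 4.2(c), this says that the face over the leaf has, in its span, only one supporting hyperplane containing $\psi(Q)$. This property is intrinsic to that face. So we may compose $\psi$ with an element of $T$ and then restrict it to a face. In this way we reduce to the case $a_0=0$ and $K=K_{\{i,j,k\}}$.

Now $U=V_{ji}\oplus V_{ki}$. We label the ray of $e_j+s$ by its *slope* $s\in V_{kj}$, and the ray of $e_k$ by the slope $\infty$. Thus
$$U_s=\{(z,sz):z\in V_{ji}\},\qquad U_\infty=\{0\}\oplus V_{ki}.$$
By (1), two leaves of different slopes meet in at most one point. They meet in exactly one point if one slope is $\infty$. Let $c_s$ generate the extreme ray of $C'$ with slope $s$, and let $\eta_s\in(C')^*$ expose it.

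*Step 1: Projections along leaves are continuous.* Let $L$ be a leaf and $s$ a slope different from that of $L$. Let $\pi(y)$ be the point where $L_s(y)$ meets $L$, when there is one. Suppose that $y_\nu\to y$, all in the domain of $\pi$. Let $p_\nu$ be the unit vector on the extreme ray over $\pi(y_\nu)$, and let $\sigma_\nu$ be a functional (5) for $\eta_s$ at $y_\nu$. Then $\sigma_\nu(p_\nu)=0$.

Every subsequence has a further subsequence along which $p_\nu\to p$ and $\sigma_\nu\to\sigma$, where $\sigma$ is a functional (5) at $y$. Then $p$ lies in the face over $L$ and in the face over $L_s(y)$. These faces intersect in the ray over $\pi(y)$. Therefore $\pi(y_\nu)\to\pi(y)$.

It follows that all leaves of finite slope are homeomorphic, by projection along slope $\infty$. So they have a common dimension $m\ge1$. For finite $s$, the two projections also give a continuous injection $D\to L_s(y)\times L_\infty(y)$. By invariance of domain, the dimensions of these two leaves add up to at least $\dim Y$. The leaves are relatively open and meet only in $y$, so their direction spaces are complementary in $Y$.

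*Step 2: Differentiability spreads along leaves.* Suppose that $f$ is differentiable at $y_0$, that $s$ is finite, and that $y\in L_s(y_0)$. By Lemma 4.2(b), $f_{\eta_s}$ is differentiable at $y$. For $s'\ne s$ we have $\eta_s(c_{s'})>0$. So, by Lemma 4.2(c), the restriction of $f$ to $L_{s'}(y)$ is differentiable at $y$. Apply this with $s'=\infty$ and with one finite $s'\neq s$. By Step 1 and Proposition 2.1(b), $f$ is differentiable at $y$.

The translations of $U$ come from $T$, so we may assume that $f$ is differentiable at $\theta(0)$. Fix a nonzero $a\in V_{kj}$. Then $f$ is differentiable at all the points $\theta(z,0)$ and $\theta(z,az)$.

*Step 3: An involution.* Let $L:=L_0(\theta(0))$, and let $P$ be the face over $L$. It has dimension $m+2$. On the functionals on $\mathrm{span}(P)$, use the norm
$$\|\sigma\|:=\max\{|\sigma(p)|:p\in P,\ \|p\|\le1\}.$$
Let $Z$ be the set of unit vectors in $\partial(P^*)$, and let $E:=\{\sigma\in Z:\sigma(c_0)=0\}$. We will show that $E$ is a point.

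Each element of $Z\setminus E$ exposes the ray through one of the points $\omega(z,0)$. By Step 2, each $z$ arises from exactly one element $G(z)$, given by the tangent plane. The map $\theta(z,0)\mapsto G(z)$ is continuous by Proposition 2.1(a). Its inverse is continuous by the compactness argument of Step 1. Next, the map
$$\theta(z,0)\ \mapsto\ \theta(z,az)\ \mapsto\ \theta(-z,0)\tag{6}$$
is a projection along slope $\infty$ followed by a projection along slope $a/2$, so it is continuous. Therefore $\iota(G(z)):=G(-z)$ is a continuous involution of $Z\setminus E$ with the single fixed point $G(0)$.

*Step 4: The involution extends by the identity on $E$.* Let $y_z:=\theta(z,az)$ and
$$\beta_z(x,y,t):=x-f'(y_z)(y-ty_z)-tf(y_z).$$
This linear map sends $C$ into $C'$, and $\eta_s\circ\beta_z$ is the functional (5) at $y_z$. By (6), the restrictions
$$\sigma_z:=(\eta_\infty\circ\beta_z)|_{\mathrm{span}(P)},\qquad\sigma_z':=(\eta_{a/2}\circ\beta_z)|_{\mathrm{span}(P)}$$
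are positive multiples of $G(z)$ and $G(-z)$, respectively. All the points $y_z$ lie on one leaf of slope $a$, so $\eta_a\circ\beta_z$ does not depend on $z$.

Normalize so that $\eta_\infty(c_a)=\eta_{a/2}(c_a)=1$, and let $\epsilon>0$. Among the unit vectors of $C'$, the inequality $|\eta_\infty-\eta_{a/2}|\le\epsilon\eta_\infty$ holds near the ray of $c_a$. Away from that ray, $\eta_a$ is bounded below by a positive constant. So, for some constant $\kappa_\epsilon$,
$$|\eta_\infty-\eta_{a/2}|\le\epsilon\,\eta_\infty+\kappa_\epsilon\eta_a\quad\text{on }C'.$$
Composing with $\beta_z$, we obtain a constant $\kappa'_\epsilon$ such that
$$\|\sigma_z-\sigma'_z\|\le\epsilon\|\sigma_z\|+\kappa'_\epsilon\quad\text{for all }z.\tag{7}$$

Suppose that $G(z_\nu)$ converges to a point of $E$. Then $G(z_\nu)(c_0)=\eta_\infty(c_0)/\|\sigma_{z_\nu}\|$ tends to zero, so $\|\sigma_{z_\nu}\|\to\infty$. Since $\epsilon$ in (7) is arbitrary, $G(-z_\nu)$ converges to the same point. Hence $\iota$ extends continuously by the identity on $E$.

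*Step 5: Conclusion.* Take the quotient of the dual space of $\mathrm{span}(P)$ by the line through an interior point of $P^*$. The quotient map takes $\partial(P^*)$ homeomorphically onto $\mathbb R^{m+1}$, and it is injective on the hyperplane $\{\sigma:\sigma(c_0)=0\}$. After normalization, it identifies $Z$ with $\mathbb S^m$, and $E$ with a set as in Lemma 2.2. By that lemma, $E$ is a point. So $L$ is an affine subspace. Every other leaf of slope $0$ contains a translate of $L$ and has dimension $m$, so it equals that translate. □

### 4.3 Recovering the quadratic map

We now introduce the hypothesis

**(H)** *$K$ has no free edge, or $C$ is homogeneous.*

**Proposition 4.2** *Assume (H).*

*(a) $D=Y$, and the leaves of each extreme ray $Q$ of $K'$ are the cosets of a subspace $Y_Q$.*

*(b) $\theta(u)=\sum_k\theta(u_k)$ and $\theta(u+u')=\theta(u)+\theta(u')$ for all $u\in U$ and $u'\in U^0$.*

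*(c) $f$ is a polynomial of degree at most two.*

**Proof.** Call an extreme ray $Q$ of $K'$ *good* if it is movable or if $C$ is homogeneous. By (H), the spaces $U_Q$ with $Q$ good span $U$.

The leaves of a good ray are affine subspaces. For a movable ray this is Proposition 4.1. If $C$ is homogeneous and $U_Q\ne\{0\}$, then the face over a leaf is a second order cone, by the observation after Proposition 3.1. Its section $t=1$ is a solid paraboloid with axis direction $\psi(Q)$. So in this case the leaf is an affine subspace and, in addition, $f$ is quadratic on it.

(a) Let $\Lambda$ be the lineality space of $D$. We have just seen that $\theta(u+u')-\theta(u)\in\Lambda$ whenever $u'\in U_Q$ with $Q$ good. Hence $D\subseteq\Lambda$, and so $D=Y$. The rest follows from Lemma 4.2(b) and (d).

(b) Let $Q\ne R$ be extreme rays of $K'$. Then $U_Q\cap U_R=\{0\}$, so $Y_Q\cap Y_R=\{0\}$. For $u'\in U_Q$ and $u''\in U_R$, the function $\Delta_{u'}\Delta_{u''}\theta$ takes its values in $Y_Q\cap Y_R$, and therefore vanishes. Applied to the rays of the $e_k$, this gives the first identity. If $Q$ is movable, then (3) shows that $\Delta_{u'}\theta$ is constant. This gives the second identity.

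(c) Let $Q$ be good, let $\psi(Q)=\mathbb R_+c$, and let $d\in Y_Q$. By Lemma 4.2(c), $\Delta_d^2f(y)=\mu(y)c$ for a scalar function $\mu$. Let $R\ne Q$ be another extreme ray, let $\eta$ expose $\psi(R)$, and let $d'\in Y_R$. By Proposition 2.1(c), $\Delta_{d'}f_\eta$ is constant. Since $\eta(c)>0$, it follows that $\Delta_{d'}\mu=0$.

If $Q$ is movable, the spaces $Y_R$ with $R\ne Q$ span $Y$, by (3). If $C$ is homogeneous, then $\mu$ is also invariant under $Y_Q$, because $f$ is quadratic on the leaves of $Q$. In both cases $\mu$ is constant. The spaces $Y_Q$ with $Q$ good span $Y$, so Lemma 2.1 applies to every $f_\eta$, $\eta\in(C')^*$. □

Under (H), there is thus a homogeneous quadratic map $\Phi:\mathbb R\oplus Y\to C$ with $\Phi(1,y)=(f(y),y,1)$. For an extreme ray $Q$ of $K'$,
$$\Phi(0,y)\in\psi(Q)\setminus\{0\}\quad\text{for all }y\in Y_Q\setminus\{0\}.\tag{8}$$
Indeed, $\Phi(0,y)=\frac12\Delta^2_yf$ lies in $\psi(Q)$. It is nonzero because three distinct extreme points of the section (4) cannot be collinear.

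## 5 Face Lattices and Homogeneity

We now use all the sources together, and write $U_i,Y_i,\theta_i,\Phi_i$ for the objects attached to the source $i$. Assume (H), and assume that every $\theta_i$ is additive. By Proposition 4.2(b), the second assumption is automatic when $K$ has no free edge.

Use $\theta_i$ to identify the space of columns $M_i:=Ae_i=\mathbb R\oplus U_i$ with $\mathbb R\oplus Y_i$. This gives $M_i$ a *new* vector space structure, in which $\Phi_i$ is quadratic. Addition is unchanged. Multiplication by irrational scalars may have changed, since $\psi$ was not assumed to be continuous.

By Proposition 4.2(a), each $V_{ki}$ is a subspace in the new structure. So is $(e_j+a)V_{ji}$, for $i<j<k$ and $a\in V_{kj}$. This set is the graph of multiplication by $a$, which is therefore linear in the new structure. Hence, for a monic row $\xi$, the map $z\mapsto\xi z$ is affine on the hyperplane of monic columns of type $i$. We denote its linear extension to $M_i$ by $z\mapsto\xi*z$. It agrees with $\xi z$ on $U_i$, and on all of $M_i$ if $\theta_i$ is linear.

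Choose a generator $c_k$ of $\psi(\mathbb R_+e_k)$ for each $k$, taking $c_i:=\Phi_i(e_i)$ for the sources. By (8), there are quadratic forms $q_{ki}$ on $V_{ki}$, positive definite in the new structure, such that
$$\Phi_i(z)=q_{ki}(z)\,c_k\quad\text{for }z\in V_{ki}.$$
We use the same symbols for the associated bilinear forms. For a monic row $\xi$ of type $k$, let $\sigma_\xi\in C^*$ expose $\psi(K_\xi)$, normalized by $\sigma_\xi(c_k)=1$. The following is the analogue of (2) for $C$.

**Proposition 5.1** *Assume (H), and that every $\theta_i$ is additive. Then, for every source $i$ and every monic row $\xi$ of type $k$,*
$$\sigma_\xi(\Phi_i(z))=q_{ki}(\xi*z)\quad\text{for all }z\in M_i.\tag{9}$$
*Moreover, the vectors $\Phi_i(z)$ generate $C$, and the functionals $\sigma_\xi$ span $W^*$.*

**Proof.** The left side of (9) is a positive semidefinite quadratic form on $M_i$. We check that it vanishes on the kernel of $z\mapsto\xi*z$. If $k\ne i$, this kernel contains the monic column $e_i-\xi_i$, so it is spanned by the monic columns that it contains. Their rays lie in $K_\xi$. If $k=i$, the kernel is $U_i$, which $\Phi_i$ maps into $\psi(K_\xi)$. In both cases the kernel is complementary to $V_{ki}$, where (9) holds by definition. This proves (9).

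Let $\zeta$ be a monic column of type $j$. If $j$ is a source, then $\Phi_j(\zeta)$ generates the corresponding ray of $C$. Otherwise, choose a source $i$ and a nonzero $z\in V_{ji}$. By (8), $\Phi_i(\zeta z)$ generates that ray.

Finally, every boundary point of $C$ lies in a maximal face. Hence $C$ is defined by the inequalities $\sigma_\xi\ge0$. Since $C$ is pointed, these functionals span $W^*$. □

**Theorem 5.1** *Let $K$ be a homogeneous cone with no free edge. Then every cone whose face lattice is isomorphic to that of $K$ is homogeneous.*

**Proof.** Let $C$ be such a cone. Let $M$ be the disjoint union of the $M_i$, and let $\Phi:M\to C$ be given by the $\Phi_i$. Composition with $\Phi$ identifies $W^*$ with the space of functions on $M$ spanned by the functions (9). Suppose that a permutation $g$ of $M$ preserves this space. Then there is an invertible linear map $\hat g$ of $W$ with $\hat g\Phi(z)=\Phi(gz)$, and $\hat g\in\mathrm{Aut}(C)$ by Proposition 5.1. We give two families of such permutations.

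First, let $g\in T$ have identity diagonal. It acts affinely and bijectively on the monic columns of type $i$, and we extend this action linearly to $M_i$ in the new structure. Then $\xi*(gz)=(\xi g)*z$, since this holds for monic $z$. So $\hat g$ exists, and $\sigma_\xi\circ\hat g=\sigma_{\xi g}$. Therefore
$$\hat g\,\psi(P)=\psi(gPg^T)\tag{10}$$
holds for the maximal faces $P$, and hence for all faces.

Second, let $\tau\in\mathbb R^r_{++}$ act on each $M_i$ by multiplying the component $z_j$ by $\tau_j$, in the new structure. Let $\xi$ be a monic row of type $k$. Multiply its components $\xi_j$, $j<k$, by integers $m_j$, and put $m_k:=1$. The function (9) becomes
$$\sum_{j,l\le k}m_jm_l\,q_{ki}(\xi*z_j,\ \xi*z_l).$$
This polynomial in the $m_j$ takes its values in $W^*$, so its coefficients lie in $W^*$. Thus $W^*$ is spanned by the functions on $M$ given by $q_{ki}(\xi*z_j,\xi*z_l)$ for $z\in M_i$. Composition with $\tau$ multiplies such a function by $\tau_j\tau_l$. So $\hat\tau$ exists, and $\hat\tau c_k=\tau_k^2c_k$ for all $k$.

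Now let $p\in\mathrm{int}(C)$. The index $1$ is a source. By Lemma 4.1, $p$ is the sum of a point of $\psi(K_{\{2,\dots,r\}})$ and a point on the ray corresponding to a monic column $\zeta_1$ of type $1$. That lemma does not use (H), so we may repeat the argument in this face. We obtain monic columns $\zeta_j$ of type $j$ such that
$$p=p_1+\dots+p_r,\qquad p_j\in\psi(\mathbb R_+\zeta_j\zeta_j^T).$$
Let $g:=\zeta_1+\dots+\zeta_r$. By (10), $\hat g^{-1}p=\sum_j\lambda_jc_j$ with $\lambda_j\ge0$. This point lies in no proper face, so every $\lambda_j$ is positive. Hence $p=\hat g\hat\tau(c_1+\dots+c_r)$, where $\tau_j:=\sqrt{\lambda_j}$. □

The hypothesis of Theorem 5.1 cannot be weakened.

**Theorem 5.2** *If the homogeneous cone $K$ has a free edge, then there is a facial homeomorphism from $K$ onto a cone that is not homogeneous.*

**Proof.** Let $(i,k)$ be a free edge, and let $b\in V_{ki}$ be a unit vector orthogonal to $N_{ki}$. For $u\in U$, put $\ell(u):=\langle u_k,b\rangle$ and $\bar u:=u-\ell(u)b$. By (1), $bu_j^T=0$ for $i<j<k$. Since $k$ is a sink, $u_lb^T=0$ for $l>k$. Hence
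$$uu^T=\bar u\bar u^T+\ell(u)^2e_k.\tag{11}$$

Let $\varphi$ be a nonzero smooth function on $\mathbb R$ with compact support and $|\varphi''|\le1$. Define
$$h(x,u,t):=\big(x+t\,\varphi(\ell(u)/t)\,e_k,\ u,\ t\big)\quad\text{for }t>0,$$
and let $h$ be the identity for $t=0$. Since $\varphi$ is bounded, $h$ is a homeomorphism of the half-space $t\ge0$. The set $C:=h(K)$ is closed, and it meets $t=0$ in $K'$. Its section $t=1$ is given by $x-f(u)\in K'$, where $f(u):=uu^T+\varphi(\ell(u))e_k$. By (11),
$$dd^T\preceq f''(u)[d,d]\preceq3\,dd^T.\tag{12}$$
So $C$ is convex, and it is a cone in our sense.

A point $p'\in C$ lies in the face generated by $p\in C$ iff $p-\epsilon p'\in C$ for small $\epsilon>0$. Let $p=(f(u)+c,u,1)$, $p'=(f(u')+c',u',1)$ and $d:=u'-u$. The condition reads $c-\epsilon c'-\delta_\epsilon\in K'$, where
$$\delta_\epsilon:=\epsilon f(u')+(1-\epsilon)f\Big(\frac{u-\epsilon u'}{1-\epsilon}\Big)-f(u).$$
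By (12), $\delta_\epsilon$ lies between $\frac12$ and $\frac32$ times $\frac{\epsilon}{1-\epsilon}dd^T$. So the condition holds iff $c'$ and $dd^T$ lie in the face generated by $c$. For $p'\in K'$, it holds iff $p'$ lies in the face generated by $c$. The same criteria apply to $K$, which is the case $\varphi=0$, and the faces inside $K'$ are unchanged. Therefore $h$ is a facial homeomorphism.

The face $h(K_{\{i,k\}})$ has infinitely many extreme rays and no other nonzero proper faces. It is not a second order cone, because $f$ is not quadratic on $V_{ki}$. So $C$ is not homogeneous. □

## 6 Facial Homeomorphisms and Linear Isomorphisms

### 6.1 Recovering the inner products

Comparing (2) with (9), we see that when the $\theta_i$ are linear, $K$ and $C$ differ only in the quadratic forms placed on the spaces $V_{ki}$. We give a condition under which an automorphism of $A$ removes this difference.

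**Lemma 6.1** *Assume (H), and that every $\theta_i$ is linear. Suppose that for every source $i$, all $i<j<k$, all $z\in V_{ji}$ and all $w\in V_{ki}$,*
$$w\perp V_{kj}z\quad\Longrightarrow\quad q_{ki}(w,az)=0\ \text{ for all }a\in V_{kj}.\tag{13}$$
*Then $C$ is linearly isomorphic to $K$.*

**Proof.** For $j<k$ and $a\in V_{kj}$, put $q_{kj}(a):=\sigma_{e_k+a}(c_j)$. By (9), this agrees with the earlier definition when $j$ is a source. Also by (9),
$$q_{ki}(az)=q_{kj}(a)\,q_{ji}(z)\tag{14}$$
for every source $i$ and every $z\in V_{ji}$. So each $q_{kj}$ is a positive definite quadratic form. Let $S$ be the positive definite operator on $A$ that fixes every $e_k$, preserves every $V_{kj}$, and satisfies $q_{kj}(a)=\langle Sa,a\rangle$. We claim that $S$ is multiplicative.

Let $i<j<k$ with $i$ a source, and let $a\in V_{kj}$ and $z\in V_{ji}$ be nonzero. By (13), $S(az)=a'z$ for some $a'\in V_{kj}$. Polarizing (1) and (14) gives $\langle a',b\rangle|z|^2=\langle Sa,b\rangle q_{ji}(z)$ for all $b\in V_{kj}$. Hence
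$$S(az)=\mu(z)\,(Sa)z,\qquad\mu(z):=q_{ji}(z)/|z|^2.$$
The left side is linear in $z$, and multiplication by $Sa$ is injective. So $z\mapsto\mu(z)z$ is linear, which forces $\mu$ to be constant. Thus $Sz=\mu z$ and $S(az)=(Sa)(Sz)$.

Next, let $a\in V_{kj}$ and $b\in V_{lk}$, where $j<k<l$ and $j$ is not a source. Choose a source $i$ and a nonzero $z\in V_{ji}$. Then
$$S(ba)S(z)=S(baz)=S(b)S(az)=S(b)S(a)S(z),$$
and (1) allows us to cancel $S(z)$. This proves the claim.

By the claim, a nonzero product of eigenvectors of $S$ is an eigenvector, and the eigenvalues multiply. So $\Gamma:=S^{1/2}$ is also an automorphism of $A$. By (2) and (9),
$$\sigma_\xi(\Phi_i(z))=|\Gamma(\xi z)|^2=\sigma^K_{\Gamma\xi}\big((\Gamma z)(\Gamma z)^T\big).$$
By Proposition 5.1, applied to $C$ and to $K$ itself, the functionals on each side span the respective dual space. Hence the vectors $\Phi_i(z)$ and the vectors $(\Gamma z)(\Gamma z)^T$ satisfy the same linear relations. They generate $C$ and $K$, respectively, so the cones are linearly isomorphic. □

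Condition (13) will come from the behavior of the extreme rays at infinity, which a facial homeomorphism preserves.

**Theorem 6.1** *Let $K$ be a homogeneous cone, and let $h:K\to C$ be a facial homeomorphism. If $K$ has no free edge, or if $C$ is homogeneous, then $C$ is linearly isomorphic to $K$.*

**Proof.** Let $\psi$ be induced by $h$, and let $i$ be a source. The point $\omega(u)$ is a positive multiple of $h(v(u))$, so $\theta_i$ is continuous. Using $h^{-1}$ and the continuity of $f$, we see that $\theta_i$ is a homeomorphism. By Proposition 4.2(b), it is linear on $U^0_i$.

Let $u\in U_i^0$ be nonzero. As $\lambda\to\infty$, the points $\lambda^{-2}v(\lambda u)$ converge to $uu^T$. Their images under $h$ are positive multiples of $\Phi_i(1/\lambda,\theta_i(u))$, which converges to $\Phi_i(0,\theta_i(u))$. This limit is nonzero, for the reason given after (8), and so is $h(uu^T)$. Therefore
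$$h(uu^T)\ \text{ is a positive multiple of }\ \Phi_i(0,\theta_i(u))\quad\text{for }u\in U^0_i\setminus\{0\}.\tag{15}$$

Next we modify $\psi$ so that $\theta_i$ becomes linear. Let $(i,k)$ be a free edge. Then $\theta_i$ maps $V_{ki}$ homeomorphically onto a subspace $Y'$ of $Y_i$, which must have the same dimension. By (8), $\Phi_i(0,y)=\tilde q(y)c_k$ on $Y'$, with $\tilde q$ positive definite. Choose a linear isomorphism $\tilde\theta:V_{ki}\to Y'$ that agrees with $\theta_i$ on $N_{ki}$ and maps $N_{ki}^\perp$ onto the $\tilde q$-orthogonal complement of $\theta_i(N_{ki})$. By Proposition 4.2(b), the permutation $\chi:=\theta_i^{-1}\tilde\theta$ of $V_{ki}$ satisfies
$$\chi(0)=0,\qquad\chi(w+w')=\chi(w)+w'\quad\text{for }w'\in N_{ki}.$$

Replace $z_k$ by $\chi(z_k)$ in every monic column of type $i$. Replace $\xi_i$ by $-\chi(-\xi_i)$ in every monic row of type $k$. For such a row and such a column, $\xi z$ is $z_k+\xi_i$ plus an element of $N_{ki}$ that is unchanged. So the relation $\xi z=0$ is preserved. All other products $\xi z$ are unchanged, because $i$ is a source and $k$ is a sink. We have thus defined an automorphism of $\mathcal F(K)$.

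Compose $\psi$ with these automorphisms, one for each free edge. This changes neither the maps $\Phi_i:\mathbb R\oplus Y_i\to C$ nor the restrictions of the $\theta_i$ to $U_i^0$, so (15) remains true. By Proposition 4.2(b), every $\theta_i$ is now linear. Also, for every free edge, $N_{ki}$ and $N_{ki}^\perp$ are $q_{ki}$-orthogonal. We identify $U_i$ with $Y_i$ as in Section 5.

It remains to verify (13). We may assume that $V_{kj}\ne\{0\}$ and $z\ne0$, so that $z\in U_i^0$. If $k$ is a sink, then $V_{kj}z\subseteq N_{ki}$, and the component of $w$ in $N_{ki}^\perp$ affects neither side of (13). So we may also assume that $w\in U_i^0$. By (1), $w\perp V_{kj}z$ means that $wz^T=0$. Hence
$$(z+w)(z+w)^T=(z-w)(z-w)^T.$$
By (15), $\Phi_i(z+w)$ and $\Phi_i(z-w)$ are proportional. By (9), $\sigma_{e_j}$ takes the value $q_{ji}(z)>0$ on both, so they are equal. Applying $\sigma_{e_k+a}$ gives $q_{ki}(az+w)=q_{ki}(az-w)$. This is (13), and Lemma 6.1 completes the proof. □

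Theorems 5.1, 5.2 and 6.1 combine as follows.

**Corollary 6.1** *For a homogeneous cone $K$, the following are equivalent.*

*(a) $K$ has no free edge.*

*(b) Every cone whose face lattice is isomorphic to $\mathcal F(K)$ is homogeneous.*

*(c) Every cone facially homeomorphic to $K$ is homogeneous.*

*(d) Every cone facially homeomorphic to $K$ is linearly isomorphic to $K$.* □

### 6.2 When does the lattice alone determine the cone?

For polytopes, this is the question of projective uniqueness (see Richter-Gebert [9] on realization spaces). We give a sufficient condition, and then an example showing that the absence of free edges is not enough.

**Corollary 6.2** *Suppose that the homogeneous cone $K$ has no free edge and that $\dim V_{kj}\le1$ for all $j<k$. Then every cone whose face lattice is isomorphic to $\mathcal F(K)$ is linearly isomorphic to $K$.*

**Proof.** Let $i$ be a source, let $i<j<k$ with $V_{ji}\ne\{0\}$, and let $a\in V_{kj}$ be nonzero. For every $\lambda\in\mathbb R$, the multiplications by $a$ and by $\lambda a$ are linear maps $V_{ji}\to V_{ki}$ in the new structure of Section 5, and the first is bijective. So the old and the new scalar multiplications on $V_{ji}$ commute. Since $V_{ji}$ is one-dimensional in the old structure, the new scalars act through a unital ring homomorphism $\mathbb R\to\mathbb R$, which must be the identity.

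Thus the two structures agree on $V_{ji}$, and hence on $V_{ki}=aV_{ji}$. As there is no free edge, every nonzero $V_{li}$ with $l>i$ is of one of these two kinds. So $\theta_i$ is linear. Condition (13) is trivial, because $V_{kj}z$ is $\{0\}$ or $V_{ki}$. Now apply Lemma 6.1. □

This applies to the sparse cones of Remark 3.1 whenever no leaf is a child of a root. For example, the nine-dimensional cone $\{x\in\Sigma^4_+:x_{21}=0\}$, which is not self-dual, is determined by its face lattice. Passing to the dual cone replaces $A$ by its opposite algebra and exchanges sources with sinks (Vinberg [15]; see also Rothaus [11] and [3]). So the corollary applies as well to the corresponding cones of positive semidefinite completable matrices.

The following family of cones goes back to Vinberg [15]. We observe that its members share one face lattice.

**Proposition 6.1** *There is a one-parameter family of eleven-dimensional homogeneous cones, without free edges, that have isomorphic face lattices but are pairwise not linearly isomorphic.*

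**Proof.** Let $(n_1,n_2,n_3):=(4,2,1)$. Let $V_{32}$ and $V_{31}$ be the full spaces of row vectors, identified with $\mathbb C$ and $\mathbb C^2$. Let $\rho(z)$ be the real $2\times2$ matrix that multiplies row vectors by $z\in\mathbb C$. For $0<\alpha\le\pi/4$, put
$$V_{21}:=\big\{\,[\,\cos\alpha\;\rho(z)\ \ \ \sin\alpha\;\rho(\bar z)\,]:z\in\mathbb C\,\big\}.$$
The conditions of Theorem 3.1 hold, and the product $V_{32}\times V_{21}\to V_{31}$ is
$$(a,z)\mapsto(az\cos\alpha,\ a\bar z\sin\alpha).$$
As a linear map on $\mathbb C\otimes_{\mathbb R}\mathbb C$, it has the singular values $\sqrt2\cos\alpha$ and $\sqrt2\sin\alpha$, each twice. So it is onto, and there is no free edge.

Rescaling the two halves of $V_{31}$ gives an isomorphism between the algebras for any two values of $\alpha$. It preserves the relation $\xi z=0$, so the face lattices are isomorphic.

On the other hand, a homogeneous cone determines its $T$-algebra up to isomorphism (Vinberg [15], Chapter III, Theorem 4). Here this means that the cone determines the above product up to similarities of the three Euclidean spaces. So it determines the ratio $\tan\alpha$ of the singular values. □

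By Theorem 6.1, no two of these cones are facially homeomorphic, so the two notions of facial structure used in this paper differ. We have not found a necessary and sufficient condition for the lattice alone to determine a homogeneous cone up to linear isomorphism.
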